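\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\f}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}

\begin{document}

\title{Stable Controllability for the Wave Equation on Graphs with Cycles: the Number of Controls and the Loss of Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study the wave equation with a real potential on a finite connected metric graph without vertices of degree two. The controls are sources and jumps in the Kirchhoff--Neumann conditions. Call controllability stable if it holds on a nonempty open set of edge lengths and edgewise $C^1$ potentials. For a graph with $\beta$ independent cycles and boundary $\Gamma$, stable spectral controllability needs exactly $\beta+|\Gamma|-1$ controls. The only exceptions are the theta graph, $K_4$ and $K_{3,3}$, which need one more. When $\Gamma\neq\emptyset$, we find the least stable loss of derivatives for every sufficient number of controls: it is always two or zero. In particular, if the potential on the ring of a lasso is $C^1$, monotone and not constant, then one boundary control suffices for all lengths, with a loss of exactly two derivatives.

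\section{Introduction}

A basic question about a network of strings is how many controls it needs. For exact controllability much is known. On a tree it is enough to act at all boundary vertices but one, whereas cycles obstruct control from the boundary \cite{AI}, \cite{DZ}. Avdonin, Edward and Zhao \cite{AEZ} proved that the lasso, a ring with one attached edge, is exactly controllable by a boundary control together with an interior control, and by neither alone. The positive result was extended to general graphs in \cite{AZ}, \cite{AE}. For distributed controls see \cite{ADJL}.

With fewer controls one may still hope to reach all sufficiently smooth states. The classical results of this kind depend on arithmetic conditions on the edge lengths \cite{DZ}, which arbitrarily small changes of the lengths destroy. Accordingly, \cite{AEZ} ends with the assertion that spectral controllability of the lasso by one control is unstable under perturbation of the lengths and the potential, so that stability requires two controls. The instability is asserted again in \cite{AE}, for boundary control of graphs with cycles in general.

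We show that one control can be stable on the lasso, if the potential is perturbed in $C^1$ on each edge. We then determine, for every graph, how far the number of controls can be lowered. For graphs with boundary we also determine what this costs.

Let $\Omega$ be a finite connected metric graph with vertex set $V$ and edge set $E\ne\emptyset$. Loops and multiple edges are allowed, but no vertex has degree two. The boundary $\Gamma$ is the set of vertices of degree one, and $\beta=|E|-|V|+1$. An edge $e$ is identified with $(0,\ell_e)$, and $L=\sum\ell_e$. The derivative along $e$ away from a vertex is written $\partial u_e$. For real $q\in L^1(\Omega)$ consider
\begin{equation}\label{wave}
u_{tt}-u_{xx}+q(x)u=0,\qquad u(\cdot,0)=u_t(\cdot,0)=0.
\end{equation}
At an uncontrolled vertex $v$ we impose the Kirchhoff--Neumann conditions: all $u_e(v,t)$ have a common value $u(v,t)$, and $\sum_e\partial u_e(v,t)=0$. We use the two kinds of control of \cite{AEZ}.
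\begin{itemize}
\item A {\it vertex control} at $v$ changes the second condition to $\sum_e\partial u_e(v,t)=-f(t)$, with $f\in L^2(0,T)$. For $v\in\Gamma$ this is a boundary control.
\item An {\it edge control} at an end $v\notin\Gamma$ of $e$ changes the first condition, for this end only, to $u_e(v,t)=u(v,t)+f(t)$, with $f\in H_0^1(0,T)$.
\end{itemize}

Let $A=-d^2/dx^2+q$ with the Kirchhoff--Neumann conditions, and let $\la_n$, $\f_n$ be its eigenvalues and real orthonormal eigenfunctions. Define $W^s$ by the norm
$$\|\phi\|_s^2=\sum_n(1+|\la_n|)^s|(\phi,\f_n)|^2 .$$
Thus $W^1\times W^0$ is the energy space. For $s\ge0$, the system is {\it controllable with loss $s$} in time $T$ if every element of $W^{1+s}\times W^s$ equals $(u(\cdot,T),u_t(\cdot,T))$ for some controls. Loss $0$ is exact controllability. The system is {\it spectrally controllable} if all states $(\f_n,0)$, $(0,\f_n)$ are reachable, and {\it approximately controllable} if a dense subset of the energy space is reachable. Each of these three properties implies the next.

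\medskip
{\bf Problem 1.} Let $\Omega$ be the lasso with attached edge $e_1=(0,l)$ and ring $e_r=(0,2a)$, joined at $x=0$. The only control is the boundary control at $x=l$. Let $\psi_n$, $n\ge1$, be the Dirichlet eigenfunctions of $-d^2/dx^2+q_r$ on $(0,2a)$, where $q_r=q|_{e_r}$, and put
$$\delta_n=1-\psi_n'(2a)/\psi_n'(0).$$

\begin{thm}\label{T1}
Let $q\in L^1(\Omega)$ and $s\ge0$.

A) If
\begin{equation}\label{crit}
\inf_{n\ge1}n^s|\delta_n|>0,
\end{equation}
then Problem 1 is controllable with loss $s$ in every time $T>2L$. Otherwise it is not controllable with loss $s$ in any time.

B) If $q_r\in C^1[0,2a]$ is monotone and not constant, then \eqref{crit} holds exactly for $s\ge2$. This remains true after any sufficiently small change of $a$ and, in $C^1$, of $q_r$.

C) If $q_r\in L^p$ with $1\le p\le2$, then \eqref{crit} implies $s>2-1/p$. This is sharp: for $q_r(x)=x^{\sigma-2}$ with $1<\sigma<2$, \eqref{crit} holds exactly for $s\ge\sigma$.
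\end{thm}

Neither $l$ nor the potential on $e_1$ enters \eqref{crit}. In particular there is no arithmetic condition on $a/l$.

\medskip
{\bf Problem 2.} Let $\Omega$ be arbitrary, write $q_e(x)=Q_e(x/\ell_e)$, and let the parameters $(\ell,Q)$ range over
$$\cP=(0,\infty)^E\times C^1([0,1];\R)^E .$$
As in \cite{AEZ}, the potentials need not match at the vertices, and our examples use this freedom. For a fixed placement of controls, we call a property {\it stable} if it holds on a nonempty open subset of $\cP$. We ask which controllability properties can be made stable with $m$ controls. Put
$$m_*=\beta+|\Gamma|-1 .$$
The theta graph consists of two vertices joined by three edges.

\begin{thm}\label{T2}
The least number of controls for which spectral controllability can be stable is $m_*$, unless $\Omega$ is the theta graph, $K_4$ or $K_{3,3}$. For these three graphs it is $m_*+1$. Any time $T>2L$ suffices.

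For any placement of fewer controls and any $Q$, there is a dense set of $\ell$ for which approximate controllability fails in every time.
\end{thm}

Suppose now that $\Gamma\ne\emptyset$. Contracting all edges that lie on cycles turns $\Omega$ into a tree $\cT$. Let $b$ be its number of leaves, so that $b\ge|\Gamma|$, and put
$$m^*=\beta+b-1 .$$

\begin{thm}\label{T3}
Let $\Gamma\ne\emptyset$.

A) There are a placement of $m_*$ controls and an open dense subset of $\cP$ on which the system is controllable with loss $2$ in every time $T>2L$. For suitable $Q$, this subset contains $(\ell,Q)$ for all $\ell$.

B) For every $Q$ there is a dense $G_\delta$ set of $\ell$ for which no placement of fewer than $m^*$ controls gives controllability with a loss $s<2$, in any time.

C) There is a placement of $m^*$ controls that gives exact controllability on all of $\cP$, in every time $T>2L$.
\end{thm}

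So on a graph with boundary, the least stable loss with $m$ controls is
$$\infty\ \text{ if } m<m_*,\qquad 2\ \text{ if } m_*\le m<m^*,\qquad 0\ \text{ if } m\ge m^*.$$
For the lasso, $m_*=1$ and $m^*=2$. For a star with $k+1\ge3$ edges, $k$ of which end in a ring, $m_*=k$ and $m^*=2k$. Thus half of the controls can be traded for two derivatives. We do not determine the least loss when $\Gamma=\emptyset$, and we do not optimize the time.

The number $m^*$ is the maximal eigenvalue multiplicity found by Kac and Pivovarchik \cite{KP}. Part C of Theorem \ref{T3} is a variant of the edge by edge constructions in \cite{AZ}, \cite{AE}, \cite{ADJL}, and is included to complete the list. The new step concerns cycles. If the potential increases along a cycle, then a standing wave with nodes at the vertices comes back with a different amplitude, so it cannot be an eigenfunction. The mismatch has order $\om^{-2}$ at frequency $\om$, whatever the lengths are.

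Several ingredients come from earlier work. Our treatment of a cycle is dual to the problem of strings with common Dirichlet controls at the vertices \cite[Sec. VII.1]{AI}. The numbers $\log|1-\delta_n|$ are the norming constants of inverse spectral theory \cite{PT}. Eigenfunctions that cannot be seen from the vertices are studied in \cite{Ro}, \cite{KR}. B\'ezout identities for entire functions are a known tool in the control of hyperbolic systems; see, e.g., \cite{CFMS}.

Section \ref{S2} collects representations of solutions. Section \ref{S3} gives a sufficient condition for controllability and applies it to a cycle. The controls are placed in Section \ref{S4}. Section \ref{S5} contains the lower bounds and the proof of Theorem \ref{T1}.

\section{Solution representations}\label{S2}

The constants implied by $\lesssim$ and $\asymp$ may depend on $\Omega,q,s,T$, but not on the frequency or on the function being estimated.

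\subsection{Solutions on an edge}

Let $\cE_r$ be the space of entire functions $R(\la)$ such that, for some $\tau$,
$$|R(\om^2)|\lesssim(1+|\om|)^re^{\tau|\Im\om|},\qquad\om\in\mathbb C .$$
Then $\cE_r\cE_{r'}\subset\cE_{r+r'}$. On an edge $(0,\ell)$ let $C(x,\la)$ and $S(x,\la)$ solve $-y''+qy=\la y$ with Cauchy data $(1,0)$ and $(0,1)$ at $x=0$. Primes denote derivatives in $x$. The standard Volterra estimates give, uniformly in $x$,
\begin{equation}\label{CS}
C,S'\in\cE_0,\quad S\in\cE_{-1},\quad C'\in\cE_1,\qquad
S(\ell,\om^2)=\frac{\sin\om\ell}{\om}+O\Big(\frac{e^{\ell|\Im\om|}}{|\om|^2}\Big).
\end{equation}

For large $\om>0$ and a real solution $y\ne0$ with $\la=\om^2$, use the Pr\"ufer variables $y=\rho\sin\theta$, $y'=\om\rho\cos\theta$. They satisfy
\begin{equation}\label{P0}
\theta'=\om-\frac q{2\om}+\frac q{2\om}\cos2\theta,\qquad(\log\rho)'=\frac q{2\om}\sin2\theta .
\end{equation}
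Hence
\begin{equation}\label{P1}
\theta(x)=\theta(0)+\om x+O(\om^{-1}),\qquad\rho(x)=\rho(0)\big(1+O(\om^{-1})\big),
\end{equation}
and $\|y\|_{L^2}\asymp\rho(0)$. By variation of constants, a solution of $-y''+qy-\om^2y=h$ on the edge therefore satisfies
\begin{equation}\label{trace}
\max_x\big(|y|+\om^{-1}|y'|\big)\lesssim\|y\|_{L^2(0,\ell)}+\om^{-1}\|h\|_{L^2(0,\ell)} .
\end{equation}

\begin{lemma}\label{Lpr}
Let $q\in C^1[0,\ell]$ and $\Theta=\om\ell-\frac1{2\om}\int_0^\ell q$. As $\om\to\infty$, uniformly in $\theta(0)$,
$$\theta(\ell)=\theta(0)+\Theta+O(\om^{-2}),\qquad
\log\frac{\rho(\ell)}{\rho(0)}=\frac{q(0)\cos2\theta(0)-q(\ell)\cos2\theta(\ell)+o(1)}{4\om^2}.$$
The same holds if $(\ell,Q)$ varies with $\om$ and converges in $(0,\infty)\times C^1[0,1]$.
\end{lemma}
Proof: Since $1=\theta'/\om+O(\om^{-2})$, integration by parts gives
$$\int_0^\ell qe^{2i\theta}dx=\frac1{2i\om}\Big(\big[qe^{2i\theta}\big]_0^\ell-\int_0^\ell q'e^{2i\theta}dx\Big)+O(\om^{-2}).$$
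The last integral tends to zero by \eqref{P1} and the Riemann--Lebesgue lemma, also when $Q'$ varies and converges uniformly. Now integrate \eqref{P0}. $\Box$

\medskip
Finally, $(S'^2+(\la-q)S^2)'=-q'S^2$. Hence
\begin{equation}\label{en}
S'(\ell,\mu)^2=1-\int_0^\ell q'(x)S(x,\mu)^2dx\qquad\text{if }S(\ell,\mu)=0 .
\end{equation}

\subsection{Spectral preliminaries}

Let the controls be $f_1,\dots,f_m$. For a vertex control put $B_k\phi=\phi(v)$ and $d_k=0$. For an edge control put $B_k\phi=\partial\phi_e(v)$ and $d_k=1$. By Green's formula, the solution of \eqref{wave} is $u=\sum a_n(t)\f_n$, where
\begin{equation}\label{an}
a_n''+\la_na_n=\sum_kf_k(t)B_k\f_n,\qquad a_n(0)=a_n'(0)=0 .
\end{equation}
Put $\om_n=\sqrt{\la_n}$. By \eqref{trace}, the $\f_n$ are uniformly bounded and $|B_k\f_n|\lesssim(1+|\om_n|)^{d_k}$. Dirichlet conditions at all vertices restrict the form of $A$ to a subspace of codimension $|V|$, so
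\begin{equation}\label{weyl}
\#\{n:\la_n\le\om^2\}=L\om/\pi+O(1).
\end{equation}

A {\it test solution} is a finite sum $w=\sum\eta_n(t)\f_n$ with $\eta_n''+\la_n\eta_n=0$. For a bounded interval $I$ put
$$\cO_I(w)=\sum_k\|B_kw\|_{H^{-d_k}(I)},$$
where $H^{-1}(I)$ is the dual of $H^1_0(I)$.

\begin{prop}\label{Pdual}
The system is controllable with loss $s$ in time $T$ if and only if all test solutions satisfy
\begin{equation}\label{obs}
\|w(0)\|_{-s}+\|w_t(0)\|_{-s-1}\lesssim\cO_{(0,T)}(w).
\end{equation}
\end{prop}
Proof: By \eqref{an},
\begin{equation}\label{pair}
\int_\Omega(u_tw-uw_t)\big|_{t=T}\,dx=\sum_k\int_0^Tf_k\,B_kw\,dt .
\end{equation}
The left side of \eqref{obs} is equivalent to the same expression at time $T$. So if \eqref{obs} holds, the Hahn--Banach theorem gives controls for any target in $W^{1+s}\times W^s$. Conversely, suppose all these targets are reachable. By \eqref{pair}, the data of the test solutions with $\cO_{(0,T)}(w)\le1$ are weakly bounded in $W^{-s}\times W^{-s-1}$, and hence bounded. $\Box$

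\medskip
We use the following theorem of Avdonin and Moran \cite[Theorem 3(ii)]{AM}; see also \cite{AI2}. Let a sequence of frequencies, counted with multiplicity, lie in a horizontal strip and be a finite union of separated sets. Let $D^+$ be its upper uniform density. Then the generalized divided differences of the exponentials, formed within clusters of close frequencies, are a Riesz basis of their closed span in $L^2(I)$ whenever $|I|>2\pi D^+$.

Call a nonzero eigenfunction of $A$ {\it invisible} if all $B_k$ vanish on it.

\begin{prop}\label{Pinv}
A) If $|I|,|I'|>2L$, then $\cO_I\asymp\cO_{I'}$ on test solutions.

B) If no eigenfunction is invisible, the system is spectrally controllable in every time $T>2L$. Otherwise it is not approximately controllable in any time.
\end{prop}
Proof: Apply the quoted theorem to the distinct nonzero numbers $\pm\om_n$, together with $0$ taken three times. By \eqref{weyl}, its hypotheses hold with $D^+=L/\pi$. The span of the corresponding exponentials contains each $B_kw$ and its primitives. On this span the norms of $L^2(I)$ and $L^2(I')$ are equivalent. The $H^{-1}$ norm of a function is equivalent to the least $L^2$ norm of its primitives, so A follows.

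The theorem also shows that each single coefficient of the exponential sum $B_kw$ is bounded by a multiple of $\cO_{(0,T)}(w)$. If no eigenfunction is invisible, then $(B_1,\dots,B_m)$ is injective on each eigenspace. So for each fixed $n$, both $\eta_n(T)$ and $\eta_n'(T)$ are bounded in the same way. By \eqref{pair} and the Hahn--Banach theorem, the system is spectrally controllable. On the other hand, by \eqref{an}, $u$ is always orthogonal to an invisible eigenfunction. $\Box$

\section{Controllability via entire functions}\label{S3}

In this section $s\ge0$, and $G(z)=(\sin z/z)^{2\kappa}$ with an integer $\kappa$ such that $2\kappa>s+3$.

\subsection{Recovery of edges}

We say that a sequence $(F_n)$ has {\it order} $r$ if there are $R_k\in\cE_{r-d_k}$ such that
$$F_n=\sum_kR_k(\la_n)B_k\f_n\qquad\text{for all }n.$$
We usually omit the index $n$. For example, $B_k\f$ has order $d_k$, and multiplication by a function in $\cE_{r'}$ adds $r'$ to the order.

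An edge is {\it $s$-recovered} if, at one of its ends, $\f$ has order $s$ and $\partial\f$ has order $s+1$. By \eqref{CS}, the same is then true at the other end.

\begin{prop}\label{Prec}
If every edge is $s$-recovered, the system is controllable with loss $s$ in every time $T>2L$.
\end{prop}
Proof: By \eqref{CS}, $\f_n(x)=\sum_kR_k(x,\la_n)B_k\f_n$, where $R_k(x,\cdot)\in\cE_{s-d_k}$ uniformly in $x\in\Omega$. Define
$$M(\om^2)=\int_\R G(\om-\xi)(1+|\xi|)^{-s}d\xi+\epsilon G(\om).$$
Here $\epsilon\ge0$ is chosen so that $M$ does not vanish at the finitely many negative eigenvalues. This is possible because $G>0$ on the imaginary axis. Then $M\in\cE_{-s}$ and $|M(\la_n)|^2\asymp(1+|\la_n|)^{-s}$.

By the Paley--Wiener--Schwartz theorem, $M(\om^2)R_k(x,\om^2)$ is the Fourier transform of an even distribution $K_{k,x}$ supported in an interval $[-\tau,\tau]$ independent of $x$. Convolution with $K_{k,x}$ multiplies every solution of $\eta''+\la\eta=0$ by $M(\la)R_k(x,\la)$. Hence a test solution satisfies
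$$\sum_nM(\la_n)\eta_n(t)\f_n(x)=\sum_k(K_{k,x}*B_kw)(t).$$
Let $I=(-\tau-1,\tau+2)$, where we may assume $|I|>2L$. Since $MR_k\in\cE_{-d_k}$, a cutoff and Plancherel's theorem bound the $L^2(0,1)$ norm of the right side by a multiple of $\cO_I(w)$, uniformly in $x$. Squaring and integrating over $\Omega$, we get
$$\sum_n(1+|\la_n|)^{-s}\int_0^1|\eta_n|^2dt\lesssim\cO_I(w)^2 .$$
Also $\int_0^1|\eta_n|^2dt\asymp|\eta_n(0)|^2+(1+|\la_n|)^{-1}|\eta_n'(0)|^2$. Proposition \ref{Pinv}A now gives \eqref{obs}. $\Box$

\subsection{Recovery of a cycle}

Cycles have no repeated vertices; a loop is a cycle. Let $\gamma$ be a cycle with consecutive edges $e_1,\dots,e_N$, parametrized in its direction. Write $C_j,S_j,C_j',S_j'$ for the values at $x=\ell_j$ on $e_j$. Put
$$D=1-\prod_jS_j',\qquad\Delta(\la)=|D(\la)|+(1+|\la|)^{1/2}\sum_j|S_j(\la)| .$$
Every vertex of $\gamma$ meets an edge outside $\gamma$, so an eigenfunction supported in $\gamma$ vanishes at these vertices. Therefore such an eigenfunction exists, with eigenvalue $\la$, exactly when $\Delta(\la)=0$.

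Let $\mu_1<\mu_2<\dots$ be the zeros of $S_1$. They are simple, and $\nu_n:=\sqrt{\mu_n}=\pi n/\ell_1+O(1/n)$.

\begin{lemma}\label{Lcyc}
Let $q\in L^1(\Omega)$ and $\inf_nn^s\Delta(\mu_n)>0$. If all edges outside $\gamma$ that meet $\gamma$ are $0$-recovered, then the edges of $\gamma$ are $s$-recovered.
\end{lemma}
Proof: {\it Step 1: interpolation.} Let $0\le r\le s+1$ and $|c_n|\lesssim n^r$. We construct $P\in\cE_r$ with $P(\mu_n)=c_n$. Using the solution $S$ on $e_1$, put
$$\Lambda_n(\la)=\frac{\int_0^{\ell_1}S(x,\la)S(x,\mu_n)\,dx}{\int_0^{\ell_1}S(x,\mu_n)^2dx},\qquad
G_n(\om^2)=\frac{G(\om-\nu_n)+G(\om+\nu_n)}{1+G(2\nu_n)} .$$
For the finitely many $\mu_n<1$ take $G_n=1$ instead. Then $\Lambda_nG_n$ equals $1$ at $\mu_n$ and $0$ at the other zeros of $S_1$. The Cauchy--Schwarz inequality gives
$$|\Lambda_n(\om^2)|\lesssim n(1+|\om|)^{-1}e^{\ell_1|\Im\om|}.$$
Since $2\kappa>r+2$, we also have
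$$\sum_nn^{r+1}(1+|\om\pm\nu_n|)^{-2\kappa}\lesssim(1+|\om|)^{r+1}.$$
So $P=\sum c_n\Lambda_nG_n$ belongs to $\cE_r$ and takes the required values.

{\it Step 2: a B\'ezout identity.} At each $\mu_n$, either $|D|\gtrsim n^{-s}$, or $|S_j|\gtrsim n^{-s-1}$ for some $j\ge2$. By Step 1 there are $P_0\in\cE_s$ and $P_2,\dots,P_N\in\cE_{s+1}$ such that
$$R=1-P_0D-\sum_{j\ge2}P_jS_j\in\cE_s$$
vanishes at every $\mu_n$. Hence $P_1=R/S_1$ is entire. By \eqref{CS}, $|S_1(\om^2)|\gtrsim|\om|^{-1}$ for large $|\om|$ outside the discs of radius $\pi/(4\ell_1)$ about the points of $(\pi/\ell_1)\Z$. Applying the maximum principle in these discs, we obtain $P_1\in\cE_{s+1}$. Thus
\begin{equation}\label{bez}
P_0D+\sum_{j=1}^NP_jS_j=1,\qquad P_0\in\cE_s,\quad P_j\in\cE_{s+1}.
\end{equation}

{\it Step 3: recovery.} In this step a subscript on $\f$ indicates the edge, and indices are taken modulo $N$. Put $y_j=\f_j'(0)$ and $z_j=\f_j'(\ell_j)$. By hypothesis, the values of $\f$ at the vertices of $\gamma$ have order $0$. By the Kirchhoff condition, $y_{j+1}-z_j$ has order $1$. Moreover,
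$$S_jy_j=\f_j(\ell_j)-C_j\f_j(0),\qquad z_j-S_j'y_j=C_j'\f_j(0),\qquad y_j-C_jz_j=-C_j'\f_j(\ell_j).$$
So $S_jy_j$ has order $0$, and modulo sequences of order $1$,
$$y_{j+1}\equiv S_j'y_j,\qquad y_j\equiv C_jy_{j+1}.$$
Going once around $\gamma$ shows that $Dy_1$ has order $1$. Multiplying $y_1\equiv C_1\cdots C_{j-1}y_j$ by $S_j\in\cE_{-1}$ shows that $S_jy_1$ has order $0$. By \eqref{bez}, $y_1$ has order $s+1$, and then so has every $y_j$. $\Box$

\medskip
Now let $q$ be $C^1$ on each edge of $\gamma$, and put
$$J(\gamma)=\sum_j\big(q_j(\ell_j)-q_j(0)\big).$$
We call $\gamma$ {\it skew} if $J(\gamma)\ne0$ and no eigenfunction is supported in $\gamma$. This does not depend on the direction of $\gamma$, or on the parameters outside $\gamma$.

\begin{lemma}\label{Lskew}
A) If $\gamma$ is skew, then $\inf_nn^2\Delta(\mu_n)>0$.

B) If every $q_j$ is nondecreasing and $J(\gamma)>0$, then $\gamma$ is skew.

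C) The parameters for which $\gamma$ is skew form an open dense subset of $\cP$.
\end{lemma}
Proof: Suppose that, along a sequence, $\om\to\infty$, the parameters converge, and $\Delta(\om^2)=o(\om^{-2})$. We claim that $J(\gamma)=0$ in the limit.

Apply Lemma \ref{Lpr} to $y=\om S(x,\om^2)$ on $e_j$. Here $\rho(0)=1$, $\theta(0)=0$, and $\sin\theta(\ell_j)=o(\om^{-2})$. Since $S_j'=\rho(\ell_j)\cos\theta(\ell_j)$, we find
$$\log|1-D|=\sum_j\log|S_j'|=\frac{-J(\gamma)+o(1)}{4\om^2}.$$
The left side is $o(\om^{-2})$, which proves the claim.

For a skew cycle $\Delta$ has no real zeros, so the claim gives A. It also gives the openness in C. Indeed, let parameters for which $\Delta$ has a real zero converge to a point where $J(\gamma)\ne0$. The zeros are bounded above by the claim, and below by $\min q$. So $\Delta$ has a real zero at the limit point.

In B, at a common zero of the $S_j$, identity \eqref{en} gives $|S_j'|\le1$ for all $j$, with one strict inequality. Hence $D\ne0$ there.

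For density, replace each $q_j$ by $q_j+tx$. The $n$th Dirichlet eigenvalue $\mu_{j,n}(t)$ of $e_j$ is simple, and hence real analytic in $t\in\R$. For any $n_1,\dots,n_N$, the function $\prod_jS_j'(\mu_{j,n_j}(t))^2$ is real analytic in $t$. By \eqref{en} it is less than $1$ for large $t$, so it equals $1$ for at most countably many $t$. Also $J(\gamma)=0$ for only one $t$. Thus $\gamma$ is skew for all but countably many $t$. $\Box$

\section{Proofs of stable controllability}\label{S4}

\subsection{Placement of the controls}

We dismantle $\Omega$ step by step, and write $H$ for the graph that remains. Fix a set $\Sigma\subset V$ of {\it sinks}. A vertex is {\it marked} if it carries a vertex control or has lost an edge. There are three moves.
\begin{itemize}
\item[(M1)] Delete an edge at a marked vertex, and put an edge control at that end of it.
\item[(M2)] Delete a marked vertex outside $\Sigma$ that has degree one in $H$, together with its edge.
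\item[(M3)] Delete a connected component of $H$ that is a cycle.
\end{itemize}
We use M1 only when M2 is impossible, and we put no vertex control on a sink. Then no edge control is placed at a boundary vertex.

We say that the process {\it finishes} if it ends with the vertices $\Sigma$ and no edges. Moves M2 and M3 delete as many edges as vertices. So a finished process uses
\begin{equation}\label{count}
|E|-|V|+|\Sigma|=\beta-1+|\Sigma|
\end{equation}
edge controls. Since $\Omega$ is connected, once some vertex has been marked, every component of $H$ contains a marked vertex.

\begin{lemma}\label{Lmoves}
A) Let $\Sigma\subset\Gamma$. Suppose that some vertex is marked, that all vertices of $\Gamma\setminus\Sigma$ are marked, and that every component of $H$ contains a cycle or a sink. Then the process can be finished.

B) Let $H=\Omega$, and let $v_0\in\Gamma$ be marked. Let $\Sigma$ consist of one vertex of $\Omega$ from each leaf of $\cT$ other than $v_0$. Then the process can be finished without M3.
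\end{lemma}
Proof: A) We maintain the property that every component contains a cycle or a sink. Moves M2 and M3 preserve it. Suppose that edges remain and neither move is possible. Then every vertex outside $\Sigma$ has degree at least two in $H$. Apply M1 to any edge $e$ at a marked vertex. If a component $K$ of $H-e$ were a tree without sinks, with $k$ vertices, then
$$2k\le\sum_{v\in K}\deg_Hv\le2(k-1)+2 .$$
So both ends of $e$ would lie in $K$, and all these degrees would equal two. Then M3 would apply to $K+e$, a contradiction. Thus we can continue until no edges remain, and then only sinks remain.

B) Let $H/\Sigma$ be $H$ with all sinks identified to one vertex $o$. We keep this graph connected. Move M2 does so, and so does M1 unless the edge is a bridge of $H/\Sigma$.

Suppose that edges remain, M2 is impossible, and all edges at marked vertices are bridges of $H/\Sigma$. Among the marked vertices of positive degree choose one, $v$, farthest from $o$. Either $v$ is a sink or it has degree at least two. In both cases some bridge $e$ at $v$ leads away from $o$.

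The part cut off by $e$ contains no sink and, by the choice of $v$, no marked vertex. Its vertices have lost no edges, so $e$ is a bridge of $\Omega$ with this part as one side. But each side of a bridge of $\Omega$ contains a leaf of $\cT$, and hence a vertex of $\Sigma\cup\{v_0\}$. This is a contradiction. So we can continue until no edges remain, and then $H=\Sigma$. $\Box$

\begin{lemma}\label{Lrun}
Suppose the process starts from $\Omega$ with one vertex control, and finishes. If all cycles deleted by M3 are skew, the system is controllable with loss $2$ in every time $T>2L$. If M3 is not used, the loss is $0$.
\end{lemma}
Proof: We show by induction that the edges deleted by M1 and M2 are $0$-recovered. No edge deleted by M3 meets a remaining vertex. Hence $\f(v)$ has order $0$ at every marked vertex $v$ of $H$. The derivative at $v$ along the next deleted edge has order $1$. In M1 this is because it is one of the $B_k\f$, and in M2 it follows from the Kirchhoff condition.

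If $\gamma$ is deleted by M3, then all other edges meeting $\gamma$ were deleted by M1 or M2. Lemmas \ref{Lcyc} and \ref{Lskew}A show that its edges are $2$-recovered. Proposition \ref{Prec} completes the proof. $\Box$

\subsection{Proof of Theorem \ref{T3}, parts A and C}

Put a control at some $v_0\in\Gamma$. For A, take $\Sigma=\Gamma\setminus\{v_0\}$ and apply Lemma \ref{Lmoves}A. By \eqref{count}, there are $m_*$ controls in all. By Lemma \ref{Lskew}C, the cycles deleted by M3 are all skew on an open dense subset of $\cP$, and there Lemma \ref{Lrun} applies. These cycles are disjoint, so we can choose $Q$ strictly increasing on each of their edges, in the direction of the cycle. By Lemma \ref{Lskew}B they are then skew for all $\ell$.

For C, use Lemma \ref{Lmoves}B instead. Now $|\Sigma|=b-1$, so there are $m^*$ controls. $\Box$

\subsection{Graphs without boundary}

Theorem \ref{T3}A gives the upper bound in Theorem \ref{T2} when $\Gamma\neq\emptyset$. Let now $\Gamma=\emptyset$, so that all degrees are at least three and $m_*=\beta-1$.

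Put a vertex control anywhere and take $\Sigma=\emptyset$. Lemmas \ref{Lmoves}A, \ref{Lrun} and \ref{Lskew}C show that $\beta=m_*+1$ controls always suffice. To save one more control we need a combinatorial fact. Its first half goes back to \cite{EP}, and its second half is a rerouting argument of the kind used in \cite{TT}.

\begin{lemma}\label{Lgraph}
If $\Gamma=\emptyset$ and $\Omega$ is not the theta graph, $K_4$ or $K_{3,3}$, then there is a cycle $\gamma_0$ such that every component of $\Omega-E(\gamma_0)$ contains a cycle.
\end{lemma}
Proof: Suppose first that $\Omega$ has no two edge-disjoint cycles. Let $g$ be the least number of edges in a cycle. Deleting the edges of such a cycle leaves a forest, so $\beta\le g$. Together with $2|E|\ge3|V|$, this gives
$$|V|\le2\beta-2\le2g-2 .$$
In particular $g\ge2$. If $g\ge5$, the vertices of a shortest cycle have distinct neighbors outside it, so $|V|\ge2g$, which is impossible. For $g=2,3,4$ there are at least $2,4,6$ vertices, respectively. Hence equality holds throughout, all degrees are three, and $\Omega$ is the theta graph, $K_4$ or $K_{3,3}$.

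So $\Omega$ has two edge-disjoint cycles. For a cycle $\gamma_0$, let $U$ be the set of vertices in those components of $\Omega-E(\gamma_0)$ that contain a cycle. Choose $\gamma_0$ with $|U|$ maximal. Then $U\ne\emptyset$, and since $\Omega$ is connected, $U$ contains a vertex $z$ of $\gamma_0$.

Suppose that some component is a tree. It has no vertex of degree zero, and its leaves lie on $\gamma_0$. So it contains a path that meets $\gamma_0$ exactly in its two distinct ends $x,y$. Replace the arc of $\gamma_0$ from $x$ to $y$ through $z$ by this path. The new cycle uses no edge of the components that make up $U$, and its complement joins $x$ to $z$. This enlarges $U$, a contradiction. $\Box$

\medskip
Orient $\gamma_0$, put an edge control at the initial end of each of its edges, and delete these edges. Then finish the process by Lemma \ref{Lmoves}A, with $\Sigma=\emptyset$ and no vertex control. As in \eqref{count}, there are $\beta-1$ controls in all.

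Assume that the cycles deleted by M3 are skew, and let $\f$ be an invisible eigenfunction with eigenvalue $\la$. We may take $\f$ real. If $\f$ vanished on $\gamma_0$, the induction in Lemma \ref{Lrun} would make it vanish on all edges deleted by M1 and M2. By skewness it would then vanish everywhere. So $\f\not\equiv0$ on $\gamma_0$. On each edge of $\gamma_0$ it is a multiple of $C(x,\la)$. Hence it is nonzero at the vertices of $\gamma_0$, and
\begin{equation}\label{prodC}
\prod_{e_j\subset\gamma_0}C_j(\la)=1 .
\end{equation}

We first find a point of $\cP$ with no invisible eigenfunction. Fix $\ell$. Let $q$ have slope $-1$ along $\gamma_0$ and slope $1$ along the cycles deleted by M3. Add a constant $t$ to $q$ outside $\gamma_0$. The latter cycles are skew for all $t$, and the countable set of roots of \eqref{prodC} does not depend on $t$.

Fix a root $\la$. Suppose it has invisible eigenfunctions $\f^t$, $\f^{t'}$ for two values $t\ne t'$. Green's formula gives
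$$(t-t')\int_{\Omega\setminus\gamma_0}\f^t\f^{t'}dx=0 .$$
The restrictions of these functions to $\Omega\setminus\gamma_0$ are nonzero, by continuity at the vertices of $\gamma_0$. An orthogonal family in $L^2(\Omega\setminus\gamma_0)$ is countable. Thus each root excludes at most countably many $t$, and for some $t$ no eigenfunction is invisible.

We claim that the same holds near this point of $\cP$. Otherwise there are parameters converging to it that have invisible eigenfunctions. By Lemma \ref{Lskew}C, the eigenvalues eventually satisfy \eqref{prodC}. They are bounded below. If a subsequence is bounded, we normalize the Cauchy data and pass to the limit. This gives an invisible eigenfunction at the limit point, which is impossible.

So $\la=\om^2\to\infty$. Apply Lemma \ref{Lpr} to $C(x,\om^2)$ on each edge of $\gamma_0$. Here $\rho_j(0)=1$, $\theta_j(0)=\pi/2$, and $C_j=\rho_j(\ell_j)\sin\theta_j(\ell_j)$. Equation \eqref{prodC} forces $|\sin\theta_j(\ell_j)|\to1$. Therefore
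$$0=\sum_j\log|C_j|\le\sum_j\log\rho_j(\ell_j)=\frac{J(\gamma_0)+o(1)}{4\om^2}<0,$$
a contradiction. (This is an asymptotic form of Sonin's theorem on successive extrema.)

By Proposition \ref{Pinv}B, spectral controllability is stable with these $m_*$ controls. All upper bounds in Theorem \ref{T2} are now proved.

\section{Non-controllability for fewer controls}\label{S5}

\subsection{Lack of approximate controllability}

We prove the lower bounds in Theorem \ref{T2}. Fix $Q$, lengths $\ell^0$, and a placement of controls. By Proposition \ref{Pinv}B, it is enough to find, for all large $\om$, lengths $\ell=\ell^0+O(1/\om)$ with an invisible eigenfunction.

\medskip
{\bf Case 1: fewer than $m_*$ controls.} If $\Omega$ is an interval, there is no control and nothing to prove. Otherwise every edge has an interior end. By \eqref{P1} and the intermediate value theorem, we can choose $\ell_e=\ell_e^0+O(1/\om)$ so that $\om^2$ is an eigenvalue of the single edge $e$, with Dirichlet conditions at interior ends and a Neumann condition at a boundary end.

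The $|E|$ eigenfunctions of the edges span a space of continuous functions on $\Omega$. The Kirchhoff conditions impose $|V|-|\Gamma|$ linear constraints on it. We obtain a space of eigenfunctions of $A$ of dimension at least
$$|E|-|V|+|\Gamma|=m_*,$$
all vanishing at the interior vertices. One of them is invisible.

\medskip
{\bf Case 2: $m_*$ controls on the theta graph, $K_4$ or $K_{3,3}$.} A vertex control does not see the space constructed in Case 1. So we may assume that all controls are edge controls.

Let $V_0$ be the set of vertices where they act. In these three graphs all degrees are three, and every cycle has at least $\beta$ vertices. Since $|V_0|\le\beta-1$, no cycle has all its vertices in $V_0$. We construct an eigenfunction all of whose first derivatives vanish on $V_0$.

Take an unknown value $u_v$ near $1$ at each vertex. At $v\in V_0$ prescribe zero derivatives. At $v\notin V_0$ prescribe the three outward derivatives
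$$\om\,\Re(z_v\zeta^j),\qquad j=0,1,2,\quad\zeta=e^{2\pi i/3},$$
with an unknown $z_v\in\mathbb C$ near $0$. These data satisfy the vertex conditions. Write $X=(u,z)$ for the unknowns and $X_0=(1,0)$. The data determine Pr\"ufer variables $\rho_e^-,\theta_e^-$ at the initial end of $e$ and $\rho_e^+,\theta_e^+$ at its final end. These are continuous in $X$ and independent of $\om$, and $\theta_e^\pm(X_0)=\pi/2$.

Let $Y$ be the space of real functions on the ends of edges that are constant at each vertex of $V_0$. Its dimension equals the number of real unknowns. Let $\Phi(X)\in Y$ have the components $(\rho_e^\pm)^2-1$. At $v\in V_0$ the component is $u_v^2-1$. At $v\notin V_0$ the three components are
$$u_v^2+\tfrac12|z_v|^2-1+\tfrac12\Re(z_v^2\zeta^{2j}),\qquad j=0,1,2 .$$
They are the image of $(u_v^2+\frac12|z_v|^2-1,\ z_v^2)$ under a linear isomorphism $\R\times\mathbb C\to\R^3$. Hence $X_0$ is an isolated zero of $\Phi$, with Brouwer index $\pm2^{|V\setminus V_0|}\neq0$.

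Let $\Pi:Y\to\R^E$ take the difference between the final and initial end of each edge. Splitting each vertex outside $V_0$ into three leaves turns $\Omega$ into a forest, and $Y$ is the space of functions on the vertices of this forest. So $\Pi$ is onto. Choose a linear map $\Pi'$ such that $(\Pi,\Pi')$ is an isomorphism.

Let $n_e$ be the integer nearest to $\om\ell_e^0/2\pi$, and put $\ell_e=(2\pi n_e+t_e)/\om$ with further unknowns $t_e$ near $0$. Solve $-y''+qy=\om^2y$ on each edge from its initial data. By \eqref{P1}, the solutions arrive with the prescribed final data provided that
$$\Pi\Phi(X)=\varepsilon_1(X,t),\qquad t+\theta^-(X)-\theta^+(X)=\varepsilon_2(X,t).$$
Here $\varepsilon_1,\varepsilon_2$ are continuous, and are $O(1/\om)$ uniformly on a small fixed ball about $(X_0,0)$. Add the equation $\Pi'\Phi(X)=0$. The three left sides form a map that does not depend on $\om$ and has an isolated zero of nonzero index at $(X_0,0)$. By homotopy invariance of the degree, the system has a solution for all large $\om$. This solution gives an invisible eigenfunction. Theorem \ref{T2} is proved. $\Box$

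\subsection{Lack of controllability with a smaller loss}

We need a necessary condition of Hautus type. For large $\om$, let $Z_\om$ be the span of the $\f_n$ with $|\om_n-\om|\le1$. By \eqref{weyl}, its dimension is bounded. Norms without a subscript are taken in $L^2$.

\begin{lemma}\label{Ltest}
If the system is controllable with loss $s$ in some time, then for all large $\om$ and all $\phi\in Z_\om$,
$$\om^{-s}\|\phi\|\lesssim\om^{-1}\|(A-\om^2)\phi\|+\sum_k\om^{-d_k}|B_k\phi| .$$
\end{lemma}
Proof: Let $\phi=\sum c_n\f_n$ and $w=\sum c_ne^{i\om_nt}\f_n$. Then $B_kw=e^{i\om t}h_k(t)$, where
$$h_k(t)=B_k\phi+\sum_nc_nB_k\f_n\,\big(e^{i(\om_n-\om)t}-1\big).$$
Hence
$$\|h_k\|_{C^1[0,T]}\lesssim|B_k\phi|+\om^{d_k}\sum_n|c_n||\om_n-\om|\lesssim|B_k\phi|+\om^{d_k-1}\|(A-\om^2)\phi\| .$$
Integrating by parts if $d_k=1$, we get $\|B_kw\|_{H^{-d_k}(0,T)}\lesssim\om^{-d_k}\|h_k\|_{C^1[0,T]}$. Now use \eqref{obs}. $\Box$

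\medskip
Proof of Theorem \ref{T3}B: We begin with a model graph on which the multiplicity $m^*$ of \cite{KP} occurs. Give each edge lying on a cycle the length $\alpha_e=2\pi$. Give each bridge the length $\alpha_e=2\pi+j_e\pi/2$, where $j_e$ is the number of its ends that are leaves of $\cT$. With zero potential, the eigenvalue $1$ has the following eigenfunctions.

First, along any cycle take the sine of the arc length, and take zero elsewhere. These functions span a space of dimension $\beta$, and they vanish at all vertices.

Second, choose two leaves of $\cT$. Take $\cos x$ on every edge contracted to the first leaf, and $-\cos x$ on every edge contracted to the second. Join the two parts by a simple path that begins and ends with their bridges. Take the cosine of the arc length on this path, and zero on all other edges. By the choice of $\alpha_e$, this cosine vanishes at the inner vertices of the path, and it ends with value $-1$ and derivative $0$. So we have an eigenfunction. Fixing the first leaf and varying the second, we get $b-1$ functions whose values at the vertices are linearly independent.

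Together the two families span a real space $F$ of dimension $m^*$.

Now fix $Q$. In Lemma \ref{Lpr} we have $\Theta_e=\ell_e\big(\om-\frac1{2\om}\int_0^1Q_e\big)$. For each integer $n$, consider the set of $\ell$ such that, for some $\om>n$,
\begin{equation}\label{res}
\operatorname{dist}(\Theta_e-\alpha_e,\,2\pi\Z)<\om^{-2}\qquad\text{for all }e .
\end{equation}
This set is open. It is dense, since for large $\om$ a change of $\ell$ of size $O(1/\om)$ makes all these distances zero. Fix $\ell$ in the intersection of these sets, which is a dense $G_\delta$, and let $\om\to\infty$ subject to \eqref{res}.

Given $y\in F$, define two solutions $Y^-$, $Y^+$ of $-Y''+qY=\om^2Y$ on each edge. The first has Cauchy data $(y_e(0),\om y_e'(0))$ at $x=0$. The second has Cauchy data $(y_e(\alpha_e),\om y_e'(\alpha_e))$ at $x=\ell_e$. By Lemma \ref{Lpr}, \eqref{res} and \eqref{P1}, the difference $h=Y^+-Y^-$ satisfies
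$$|h|+\om^{-1}|h'|\lesssim\om^{-2}\|y\| .$$
On each edge fix a smooth function $\chi$ equal to $0$ near $0$ and to $1$ near $\ell_e$, and put $\phi_y=Y^-+\chi h$. Then $\phi_y$ is linear in $y$, lies in the domain of $A$, and has norm $\|\phi_y\|\asymp\|y\|$. Moreover,
$$\|(A-\om^2)\phi_y\|=\|2\chi'h'+\chi''h\|\le K\om^{-1}\|\phi_y\|$$
with $K$ independent of $\om$.

By the spectral theorem, $A$ has at least $m^*$ eigenvalues, counted with multiplicity, such that $|\la_n-\om^2|\le K/\om$. With fewer than $m^*$ controls, the span of their eigenfunctions contains a unit vector on which all $B_k$ vanish. If the system is controllable with loss $s$, Lemma \ref{Ltest} applied to this vector gives $\om^{-s}\lesssim\om^{-2}$. Hence $s\ge2$. $\Box$

\subsection{Proof of Theorem \ref{T1}}

Take the ring as the cycle $\gamma$ of Section \ref{S3}. Then $\delta_n=D(\mu_n)$ and $\Delta(\mu_n)=|\delta_n|$.

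\medskip
A) The attached edge is $0$-recovered, since $\f(l)=B_1\f$ and $\f'(l)=0$. So \eqref{crit} is sufficient, by Lemma \ref{Lcyc} and Proposition \ref{Prec}.

Conversely, assume controllability with loss $s$ in some time. Normalize $\psi_n$ in $L^2$ and extend it by zero to the attached edge. If $\delta_n=0$, then $\psi_n$ is an invisible eigenfunction. Hence all $\delta_n\ne0$, and it remains to consider large $n$.

Green's formula on the ring gives
$$(\la_k-\mu_n)(\psi_n,\f_k)=-\delta_n\,\psi_n'(0)\,\f_k(0).$$
The right side is $O(\nu_n|\delta_n|)$, uniformly in $k$. Let $\phi$ be the orthogonal projection of $\psi_n$ onto $Z_{\nu_n}$. Summing over $k$ with the help of \eqref{weyl}, we obtain
$$\|\psi_n-\phi\|\lesssim|\delta_n|,\qquad\|(A-\mu_n)\phi\|\lesssim\nu_n|\delta_n| .$$
Since $\psi_n=0$ on the attached edge, \eqref{trace} applied there gives $|\phi(l)|\lesssim|\delta_n|$. By Lemma \ref{Ltest},
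$$1\le\|\phi\|+\|\psi_n-\phi\|\lesssim n^s|\delta_n| .$$

\medskip
B) By Lemma \ref{Lskew}, the ring is skew and stays skew under small perturbations. So \eqref{crit} holds for $s=2$. For the solution $\nu_nS(x,\mu_n)$ we have $\rho(0)=1$, $\theta(0)=0$ and $\theta(2a)=\pi n$. Hence $1-\delta_n=(-1)^n\rho(2a)$. By Lemma \ref{Lpr}, $\delta_n=O(n^{-2})$ for even $n$, so \eqref{crit} fails for $s<2$.

\medskip
C) For the same solution, \eqref{P1} gives $2\theta(x)=\pi nx/a+O(1/n)$. By \eqref{P0},
\begin{equation}\label{kap}
\log|1-\delta_n|=\frac{\hat q_n}{2\nu_n}+O(n^{-2}),\qquad\hat q_n=\int_0^{2a}q_r(x)\sin\frac{\pi nx}a\,dx,
\end{equation}
uniformly on bounded subsets of $L^1$. Thus $\delta_n\to2$ along odd $n$, and $n|\delta_n|\lesssim|\hat q_n|+1/n$ for even $n$.

If $p=1$, then $\hat q_n\to0$, so \eqref{crit} forces $s>1$. If $1<p\le2$, the Hausdorff--Young inequality gives $\sum|\hat q_n|^{p'}<\infty$, where $p'=p/(p-1)$. Then \eqref{crit} forces $(s-1)p'>1$, that is, $s>2-1/p$.

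Finally let $q_r=x^{\sigma-2}$, which belongs to $L^p$ exactly when $\sigma>2-1/p$. Then
$$\hat q_n=\Big(\frac{\pi n}a\Big)^{1-\sigma}\int_0^{2\pi n}y^{\sigma-2}\sin y\,dy,$$
and the integral has a finite positive limit. By \eqref{kap}, $|\delta_n|\asymp n^{-\sigma}$ for large even $n$. Identity \eqref{en} remains valid, because $q_rS^2\to0$ as $x\to0$. It gives $|1-\delta_n|>1$, so no $\delta_n$ vanishes. Hence \eqref{crit} holds exactly for $s\ge\sigma$. $\Box$

\medskip
{\bf Remark.} The topology on the potentials matters. Adding $t\sin(\pi nx/a)$ to $q_r$ adds $ta$ to $\hat q_n$. Given $\epsilon>0$ and a large even $n$, the left side of \eqref{kap} therefore changes sign on $|t|\le\epsilon$, and $\delta_n=0$ for some such $t$. So boundary controllability of the lasso is unstable in the uniform norm, in agreement with \cite{AEZ}. By Theorem \ref{T1}B, it can nevertheless be stable under changes of the lengths and $C^1$ changes of the potential.

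\end{document}
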